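# Sharp Limits of Horizon Sweeping in Infinite Horizon Nonlinear Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohamed, Goyal and Chakravorty approximate an infinite horizon control problem by adding a Riccati terminal cost and increasing the horizon until the solution ends in a small terminal set. We determine what such a sweep can guarantee. Our setting is smooth, discrete-time, control-affine dynamics in dimension at least two, with a positive definite quadratic cost, a controllable linearization $(A,B)$ with $A\neq0$, and global controllability to neighborhoods of the origin. We characterize all costs that can occur at finitely many horizons $T\ge3$, jointly with the infinite horizon cost. The answer depends only on $\kappa=\lambda_{\max}(Q^{-1}P)$, where $Q$ is the state weight and $P$ the Riccati solution. The first solution to hit the terminal set can be suboptimal by a factor arbitrarily close to $\kappa$, however small the set. For the best of $k$ hits, the sharp factor is $1/(1-(1-1/\kappa)^k)$. We also obtain a sharp additive limit on the horizon that the terminal cost saves in approximating the optimal cost, and matching bounds on the number of black-box solves needed to certify near-optimality when horizons are limited. For a constant input matrix of rank below the state dimension, the same results hold with another explicit $\kappa$.

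**Keywords:** Nonlinear control, Infinite horizon optimal control, Terminal cost, Lower bounds

## I. Introduction

Near an equilibrium with a controllable linearization, the linear quadratic regulator (LQR) is almost optimal. The method of [1] exploits this by solving a finite horizon problem whose terminal cost is the LQR cost-to-go. The final time is the first horizon at which the solution ends in a level set of that cost. The sequel [2] finds this time by sweeping over horizons and suggests that the search can be optimized. In the experiments of [1], the computed cost levels off early, and the plateau agrees with a long-horizon benchmark. We ask how much such a plateau proves, and how much horizon the terminal cost can save.

A sweep is value iteration observed at a single state. Convergence rates for value iteration follow from a global bound on the ratio of optimal cost to stage cost [3]. The stopping criteria of [4] use stabilizability bounds and compare successive iterates over a set of states. For Taylor terminal costs, exponential error estimates are known near the equilibrium [5]. The assumptions of [1] provide no quantitative global bound, and the initial state is arbitrary.

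In Model Predictive Control, a long enough horizon forces the solution into the terminal set [6]. Tight performance estimates under cost controllability go back to Grüne [7], who realizes extremal cost sequences by control systems. The closest result for general terminal costs is [8, Thm. 5]. There the loss due to a large terminal cost decays with the horizon, at a rate set by a global cost controllability constant. Without such a constant, the known argument gives a fixed factor: overweighting the tail by $\lambda$ loses at most $\lambda$ [9, Prop. 10], as in weighted heuristic search [10]. Our upper bound for one horizon is that argument. Exact worst cases for linear finite horizon problems are computed in [11].

Our main contribution is a necessary and sufficient description of the outcomes of a sweep, for each fixed linearization in the setting of Section II. It gives a guarantee that improves geometrically with the number of horizons tried, needs no global constant, and is best possible. The recursion behind the factor $1-(1-1/\kappa)^k$ is familiar from greedy approximation [12], and the question of which convergence curves are possible is modeled on [13]. Section II states the problem. Section III proves the results and identifies the claims of [1] that need correction. Section IV evaluates the bounds on an example.

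## II. Preliminaries

Consider the system and stage cost
$$x_{t+1}=f(x_t,u_t)=F(x_t)+G(x_t)u_t,\qquad c(x,u)=x'Qx+u'Ru,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $Q,R\succ0$. After a linear change of coordinates, $Q=I$ and $R=I$. Fix a controllable pair $(A,B)$ with $A\ne0$.

**Assumption 1.** $F$ and $G$ are $C^\infty$, $F(0)=0$, and the linearization at the origin is $(A,B)$.

**Assumption 2.** Every state can be steered into every neighborhood of the origin in finite time.

The stabilizing Riccati solution satisfies $P=I+A'(P^{-1}+BB')^{-1}A$, so $P\succeq I$ and $P\neq I$. Put $\bar J(x)=x'Px$ and $\Omega_M=\{\bar J\le M\}$. With $x_0=x$, define
$$J^T(x)=\min_{\{u_t\}}\ \sum_{t=0}^{T-1}c(x_t,u_t)+\bar J(x_T).\tag{1}$$
Let $V^T(x)$ be the same minimum without the terminal cost, and let $J^*(x)$ be the infinite horizon optimal cost. The finite horizon minima are attained by coercivity. Also, $J^*$ is finite, by Assumption 2 and local exponential stability under LQR. Clearly $V^T\le V^{T+1}\le J^*$.

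A horizon *hits* $\Omega_M$ if a solution of (1) ends there. If the actual LQR cost exceeds $\bar J$ by at most $\varepsilon$ on $\Omega_M$, then that solution followed by LQR costs at most $J^T(x)+\varepsilon$.

We treat two classes of systems together, using a matrix $D$.

- **Class I:** all systems satisfying the assumptions, where $n\ge2$. Here $D=0$.
- **Class II:** those with $G\equiv B$, where $\operatorname{rank}B<n$. Here $D=B$.

Fix either class. Below, "system" means a member of it.

**Definition 1.** Let
$$q(y)=\min_u\{|u|^2+|y+Du|^2\}=y'(I+DD')^{-1}y,$$
$$\bar q(y)=\min_u\{|u|^2+\bar J(y+Du)\}=y'(P^{-1}+DD')^{-1}y,$$
and set
$$\kappa=\max_{y\ne0}\frac{\bar q(y)}{q(y)},\qquad \theta=1-\frac1\kappa .$$

We have $q\le\bar q$ and $1<\kappa\le\lambda_{\max}(P)$. In Class I, $\kappa=\lambda_{\max}(P)$, which is $\lambda_{\max}(Q^{-1}P)$ in the original coordinates.

## III. Limits of the Finite Horizon Approximation

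### A. Heuristic Idea

Suppose that a fast trajectory reaches the origin at cost $1$, while a slow trajectory is cheaper. Problem (1) prefers the fast one if the terminal cost makes the slow one look expensive. But the terminal cost is at most $\kappa$ times a stage cost. To stay hidden at one horizon, the slow trajectory must therefore spend a fraction $1/\kappa$ of its remaining advantage at that stage. After $k$ horizons, an advantage of at most $\theta^k$ remains. At horizons that are not examined, it can wait near the origin at almost no cost.

### B. The Possible Outcomes of a Sweep

**Lemma 1.** *For every system, every state and every $T\ge1$,*
$$V^{T+1}\le J^T\le V^T+\kappa\,(V^{T+1}-V^T).\tag{2}$$

*Proof.* The last input of a minimizer for $V^{T+1}$ is zero. Hence $V^{T+1}$ is the value of (1) with terminal cost $|x_T|^2\le\bar J(x_T)$, which gives the first inequality.

Split the cost of this minimizer as $s+\ell$, where $\ell=|u_{T-1}|^2+|x_T|^2$. Then $s$ is the cost of a $T$-step trajectory with last input zero, so $s\ge V^T$.

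We claim that $J^T\le s+\kappa\ell$. In Class I, use the same inputs in (1). In Class II, re-optimize $u_{T-1}$: with $y=F(x_{T-1})$, the last two terms become $\bar q(y)\le\kappa q(y)\le\kappa\ell$. Finally,
$$s+\kappa\ell=\kappa V^{T+1}-(\kappa-1)s\le\kappa V^{T+1}-(\kappa-1)V^T.\qquad\blacksquare$$

Given horizons $1\le T_1<\dots<T_k$ and numbers $g_1,\dots,g_k$, define the exponential moving average
$$L_0=0,\qquad L_i=\theta L_{i-1}+(1-\theta)g_i.$$
Suppose that $g_i=J^{T_i}(x)$ with $x\ne0$. The second inequality in (2) reads $V^{T+1}\ge\theta V^T+(1-\theta)J^T$. Since $V^{T_1}(x)>0$, induction gives
$$L_{i-1}<V^{T_i}(x)\le g_i,\qquad L_k<V^{T_k+1}(x)\le J^*(x).\tag{3}$$

For the converse, we build systems with prescribed competing trajectories. Fix a unit vector $e$ with $e'D=0$ and $E:=(I-ee')B\ne0$. Such a vector exists in both classes, and $E=B$ in Class II.

**Definition 2.** A *route* $b$ consists of a fee $w_b>0$, an arrival time $\tau_b\ge3$, and vectors $y_{b,t}\in\mathbb R^n$, $t\ge3$, with $y_{b,t}=0$ for $t\ge\tau_b$. For $T\ge3$, put
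$$s_b(T)=w_b+\sum_{t=3}^{T-1}q(y_{b,t}),\qquad C_b(T)=s_b(T)+\bar q(y_{b,T}).$$
A finite family of routes is *separated* if the numbers $e'y_{b,t}$, over all $b$ and $3\le t<\tau_b$, are positive and distinct. We call these numbers *addresses*.

**Lemma 2.** *Take a separated family, and a number $\Gamma\ge\kappa\max_bw_b$ such that $\Gamma\ge\min_bC_b(T)$ for all $T\ge3$. Let $\rho=\frac15\min_b\sqrt{w_b}$, and let $r$ be half the minimum of $\rho$ and the addresses. There is a system with $f(z,u)=Az+Bu$ for $|z|\le r$ that has the following properties at $x=-\rho e$.*

1. *For $T\ge3$, $J^T(x)=\min_bC_b(T)$ and $V^T(x)=\min_bs_b(T)$. Also $J^*(x)=\min_bs_b(\infty)$.*
2. *For $T\ge3$, the solutions of (1) correspond one to one to the minimizing routes. The solution for $b$ has $x_T=0$ if $T\ge\tau_b$, and $|x_T|>r$ otherwise. All solutions for $T\le2$ have $|x_T|>r$.*
3. *The solutions for $T\le2$, and the trajectory of any route with $\tau_b=3$, depend on the family only through the fees and $\Gamma$.*

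*Proof. Step 1: the first input selects a route.* Let $\sigma$ be the largest singular value of $E$, and let $d\perp e$ be a corresponding unit left singular vector. If $d'Eu=\xi$, then
$$5\rho^2+|u|^2+|Eu|^2\ \ge\ h(\xi):=5\rho^2+(1+\sigma^{-2})\xi^2,\tag{4}$$
with equality exactly when $u=\xi E'd/\sigma^2$.

Make the following choices:

- disjoint compact intervals $I_b$ of positive length, with centers $\xi_b$, on which $h\le6\rho^2$;
- distinct numbers $\alpha_b\in[3\rho,4\rho]$, and a smooth $\alpha:\mathbb R\to[3\rho,4\rho]$ equal to $\alpha_b$ on $I_b$;
- smooth functions $\chi_b:\mathbb R\to[0,1]$, supported in $I_b$, with $\chi_b(\xi_b)=1$.

Define
$$\omega(\xi)=\sum_b\chi_b(\xi)\big[w_b+(\xi-\xi_b)^2\big]+\Big(1-\sum_b\chi_b(\xi)\Big)\big[\Gamma+h(\xi)+16\rho^2\big].$$
Outside the intervals, $\omega>\Gamma$. On $I_b$, its minimum is $w_b$, attained only at $\xi_b$. Since $w_b\ge25\rho^2$, we have $\omega>h+\alpha^2$ everywhere. The curve
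$$\gamma=-\alpha e+\sqrt{\frac{\omega-h-\alpha^2}{q(d)}}\;d$$
is therefore smooth. Because $(I+DD')^{-1}e=e$ and $e'd=0$,
$$h(\xi)+q(\gamma(\xi))=\omega(\xi).\tag{5}$$
This step uses only the fees and $\Gamma$.

*Step 2: the dynamics.* Consider the slices $\Pi(a)=\{z:e'z=a,\ |z|^2\le\Gamma\}$, and prescribe
$$F(z)=\begin{cases}
Az,&|z|\le r,\\
-2\rho e,&z=x,\\
\gamma(d'z),&z\in\Pi(-2\rho),\\
y_{b,3},&z\in\Pi(-\alpha_b),\\
y_{b,t+1},&z\in\Pi(e'y_{b,t}),\quad3\le t<\tau_b.
\end{cases}$$
These finitely many compact sets are disjoint. Bump functions thus extend $F$ to a smooth map with compact support. Let $Z$ be the union of the listed slices.

In Class II, take $G\equiv B$. In Class I, take
$$G(z)=\beta(z)\big(I-\psi(z)ee'\big)B.$$
Here $\beta$ is smooth, vanishes exactly on $Z$, and equals $1$ on $\{|z|\le r\}\cup\{x\}$. The function $\psi$ is smooth, vanishes on $\{|z|\le r\}$, and has $\psi(x)=1$. Since $(I-ee')G=\beta E$, we have $G\ne0$ off $Z$. In both classes, $G=B$ on the ball, $G(x)=E$, and $G=D$ on $Z$.

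Assumption 1 holds by construction. To check Assumption 2, suppose first that $G(z)\ne0$. A large input sends $z$ outside the support of $F$, and a zero input then gives the origin. If $G(z)=0$, then $z\in Z$, and zero inputs lead out of $Z$ in finitely many steps. Indeed, $F(\Pi(-2\rho))$ meets $Z$ only in the slices $\Pi(-\alpha_b)$, and each other slice is sent to the next point of its route. Once outside $Z$, the first case applies.

*Step 3: the optimal costs.* Let $T\ge3$, and consider any trajectory from $x$ whose cost in (1) is at most $\Gamma$. Its states satisfy $|x_t|^2\le\Gamma$. Thus $x_1=-2\rho e+Eu_0\in\Pi(-2\rho)$ and $x_2=\gamma(\xi)+Du_1$, where $\xi=d'Eu_0$. By (4) and (5),
$$c(x_0,u_0)+c(x_1,u_1)+|x_2|^2\ge\omega(\xi).$$
It follows that $\xi\in I_b$ for some $b$. Since $e'D=0$, we obtain $x_2\in\Pi(-\alpha_b)$ and, inductively,
$$x_t=y_{b,t}+Du_{t-1}\qquad\text{for }3\le t\le\min(T,\tau_b).$$
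Pair $|u_{t-1}|^2$ with $|x_t|^2$ for $t<T$, and with $\bar J(x_T)$ for $t=T$. Definition 1 shows that the cost is at least $C_b(T)$.

Equality determines every input. It requires $\xi=\xi_b$, equality in (4), the unique minimizing inputs in Definition 1, and zero inputs from time $\tau_b-1$ on. Conversely, if $C_b(T)\le\Gamma$, these inputs keep the states in the required slices and attain $C_b(T)$. Since $\min_bC_b(T)\le\Gamma$, this proves the formula for $J^T$ and the correspondence with routes. The terminal state is $0$ if $T\ge\tau_b$, and otherwise $e'x_T=e'y_{b,T}>r$.

The same argument without the last pair gives $V^T$, and with $T=\infty$ it gives $J^*$.

For $T=1$, only $f(x,\cdot)$ matters, and $e'x_1=-2\rho$. For $T=2$,
$$J^2(x)\le h(\xi_b)+\bar q(\gamma(\xi_b))\le\kappa w_b\le\Gamma.$$
Every solution therefore has $x_1\in\Pi(-2\rho)$ and $e'x_2\le-3\rho$. These solutions, and the routes with $\tau_b=3$, involve only the data of Step 1. $\blacksquare$

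**Theorem 1.** *Let $3\le T_1<\dots<T_k$, let $g_1,\dots,g_k,g_\infty$ be real numbers, and let $H\subseteq\{1,\dots,k\}$. The following are equivalent.*

*(A) There are a system and a state $x\neq0$ such that $J^{T_i}(x)=g_i$ for all $i$, $J^*(x)=g_\infty$, and $H$ is the set of $i$ for which a solution with horizon $T_i$ ends at the origin.*

*(B) The numbers satisfy:*

- *$g_i>L_{i-1}$ for all $i$, and $g_\infty>L_k$;*
- *for each $i\in H$, $g_\infty\le g_i$;*
- *for each $i\in H$ and $j>i$, $g_j\le g_i$, with strict inequality if $j\notin H$.*

*When (B) holds, the system can be taken linear near the origin, with every solution for $i\in H$ ending at the origin, and the terminal states for $T\le2$ bounded away from it.*

*Proof.* Assume (A). The first condition is (3). For $i\in H$, extend a solution ending at the origin by zero inputs. This gives $g_\infty\le g_i$ and $g_j\le g_i$. If $g_j=g_i$, the extension is optimal, so $j\in H$.

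Assume (B). We will construct a separated family, using the following observation. For $m>0$, the ellipsoid $\{\bar q=m\}$ contains a point with $q=m/\kappa$. Since $n\ge2$, finitely many hyperplanes cannot cover a neighborhood of this point in the ellipsoid. Changing sign if needed, we can therefore choose $y$ with $\bar q(y)=m$, with $q(y)$ arbitrarily close to $m/\kappa$, and with a positive address not used before.

Let $N=T_k$, let $\eta>0$ be small, and give route $0$ the fee $\eta$. For $t=3,\dots,N$ in turn, choose $y_{0,t}$ with a new positive address so that $\bar q(y_{0,t})=m_t$ and $|q(y_{0,t})-m_t/\kappa|\le\eta$, where
$$m_t=\begin{cases}
g_i-s_0(t),&t=T_i,\ i\notin H,\\
g_i-s_0(t)+\eta,&t=T_i,\ i\in H,\\
\eta,&\text{otherwise.}
\end{cases}$$
Induction gives
$$s_0(T_i)=L_{i-1}+O(\eta),\qquad s_0(N+1)=L_k+O(\eta).\tag{6}$$
For small $\eta$, therefore, $s_0(T_i)<g_i$, all $m_t$ are positive, and $s_0(N+1)<g_\infty$. Choose $y_{0,N+1}$, again with a new positive address, so that $q(y_{0,N+1})=g_\infty-s_0(N+1)$. Set $\tau_0=N+2$. Then $s_0(\infty)=g_\infty$. Moreover, $C_0(T_i)$ equals $g_i$ for $i\notin H$ and $g_i+\eta$ for $i\in H$.

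For each $i\in H$, add a route with $\tau_i=T_i$. Its vectors $y_{i,t}$, $3\le t<T_i$, are small perturbations of $y_{0,t}$ with new positive addresses. Its fee is
$$w_i=g_i-\sum_{t=3}^{T_i-1}q(y_{i,t}).$$
Without the perturbation, $w_i$ would exceed $w_0$ by $g_i-s_0(T_i)>0$. Hence, for small perturbations, $w_i>0$ and $C_i(T)>C_0(T)$ for $3\le T<T_i$. For $T\ge T_i$, we have $C_i(T)=g_i$.

By (B), $\min_bC_b(T_j)=g_j$. If $j\notin H$, only route $0$ attains this minimum. If $j\in H$, only routes that have already arrived attain it. Also $\min_bs_b(\infty)=g_\infty$. Lemma 2, with $\Gamma$ large enough, completes the proof. $\blacksquare$

Thus, given the observed costs and $H$, the possible values of $J^*(x)$ are exactly the real numbers with $L_k<J^*(x)\le\min_{i\in H}g_i$. The lengths of the horizons play no role.

**Corollary 1.** *For every system, every $x\ne0$ and any $k$ distinct positive horizons,*
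$$\min_iJ^{T_i}(x)<\frac{J^*(x)}{1-\theta^k}.\tag{7}$$
*Conversely, fix $k$ distinct horizons $T_i\ge3$ and $1\le a<1/(1-\theta^k)$. There are a system and a state $x\ne0$ for which all solutions at these horizons end at the origin and cost $aJ^*(x)$. If $T_i=i+2$, these are the first $k$ horizons that hit $\Omega_M$, for every sufficiently small $M$.*

*Proof.* Since $L_k\ge(1-\theta^k)\min_ig_i$, (7) follows from (3). For the converse, apply Theorem 1 with all $g_i=1$, $H=\{1,\dots,k\}$ and $g_\infty=1/a$. Here $L_i=1-\theta^i$, so (B) holds. $\blacksquare$

**Corollary 2.** *Let $x\ne0$, $0\le\varepsilon<1$ and $T_0,k\ge1$. If $J^T(x)\ge(1-\varepsilon)J^*(x)$ for $T_0\le T<T_0+k$, then*
$$V^{T_0+k}(x)>(1-\varepsilon)(1-\theta^k)J^*(x).$$
*Conversely, for each $k$ and $\eta'>0$, there are a system and a state $x\neq0$ with $J^T(x)=J^*(x)$ for all $T\ge3$ and $V^{3+k}(x)\le(1-\theta^k+\eta')J^*(x)$.*

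*Proof.* The first claim follows from (3). For the second, use the construction in Theorem 1 with $T_i=i+2$, $g_i=g_\infty=1$ and $H=\{1,\dots,k\}$. For $T\ge k+3$, route $0$ costs at least $1$ because $\bar q\ge q$, and the other routes cost exactly $1$. Hence $J^T(x)=1$ for all $T\ge3$. By (6), $V^{k+3}(x)\le s_0(k+3)=1-\theta^k+O(\eta)$. $\blacksquare$

### C. The Number of Horizons That Must Be Tried

An adaptive search might hope to stop sooner by inspecting the optimal trajectories. We bound such searches even when the terminal cost is known to have no error on the terminal set.

Call a level $M>0$ *exact* if $f(z,u)=Az+Bu$ whenever $|z|^2\le M$. The next lemma adapts the argument of [6].

**Lemma 3.** *Let $M$ be exact. From any $z\in\Omega_M$, LQR stays in $\Omega_M$, costs $\bar J(z)$, and is uniquely optimal for (1) and for the infinite horizon problem. For any $x$ and $T\ge\lambda_{\max}(P)J^*(x)/M$, we have $J^T(x)=J^*(x)$, and every solution of (1) ends in $\Omega_M$.*

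*Proof.* The set $\Omega_M$ lies in the ball $|z|^2\le M$. A trajectory that leaves this ball costs more than $M$, and one that stays in it obeys the linear dynamics. The first claim now follows from linear quadratic theory.

A trajectory with $x_0,\dots,x_T\notin\Omega_M$ costs more than $J^*(x)+M/\lambda_{\max}(P)$. Nearly optimal infinite trajectories therefore visit $\Omega_M$ by time $T$. Switching to LQR at that visit shows that $J^T(x)\le J^*(x)$. Every solution of (1) must then visit $\Omega_M$ as well, and it follows LQR afterwards. So it ends in $\Omega_M$ and extends to an infinite trajectory of the same cost. This gives $J^T(x)\ge J^*(x)$. $\blacksquare$

Fix $0<\delta<\kappa-1$ and define
$$K=\left\lceil\frac{\ln(1+1/\delta)}{\ln(1/\theta)}\right\rceil\ge2.\tag{8}$$
This is the least $k$ with $1/(1-\theta^k)\le1+\delta$.

A *solve* at horizon $T\ge1$ returns the value and all optimal trajectories of (1). Call a pair $(f,x)$ *flat* if, for every $T\ge3$, $J^T(x)=J^*(x)>0$ and all solutions end at the origin.

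**Lemma 4.** *There are a flat pair $(f_0,x)$ with $J^*(x)=1$ and a constant $\nu>0$ with the following property. For every $N\ge K+1$ and every $S\subseteq\{3,\dots,N\}$ of size $K-1$, there is a system $f_S$ such that:*

1. *every $M\le\nu/N$ is exact for $f_0$ and $f_S$, and horizons $T\le2$ do not hit $\Omega_M$;*
2. *solves from $x$ at horizons in $S\cup\{1,2\}$ give identical answers for $f_0$ and $f_S$;*
3. *the optimal cost of $f_S$ satisfies $(1+\delta)J^*(x)<1$.*

*Proof.* By minimality of $K$, $(1+\delta)(1-\theta^{K-1})<1$. Choose $v$ with $q(v)=1$, $e'v>0$, and $\lambda=\bar q(v)>1$ close to $\kappa$. With $\vartheta=1-1/\lambda$ and a small $\zeta\in(0,1)$, we then have
$$(1+\delta)(1-\vartheta^{K-1}+3\zeta)<1.\tag{9}$$

We apply Lemma 2 with $\Gamma=\kappa$ and two routes. Route $1$ has fee $1$ and $\tau_1=3$. Route $0$ has fee $\zeta$ and vectors $y_{0,t}=\sqrt{\ell_t}\,v$.

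For $f_0$, take $\tau_0=4$ and $\ell_3=2$. Route $1$ is the unique minimizer at every $T\ge3$ and at $T=\infty$, so the pair is flat.

For $S=\{T_1<\dots<T_{K-1}\}$, take $\tau_0=T_{K-1}+1$ and
$$\ell_t=\begin{cases}\vartheta^{i-1}/\lambda+\epsilon_t,&t=T_i,\\ \epsilon_t,&t\notin S,\ 3\le t<\tau_0.\end{cases}$$
Choose $\epsilon_t\in[\zeta/N,2\zeta/N]$ so that the $\ell_t$ are distinct. The family is then separated, and
$$C_0(T_i)>\sum_{j<i}\frac{\vartheta^{j-1}}{\lambda}+\vartheta^{i-1}=1,\qquad s_0(\infty)\le1-\vartheta^{K-1}+3\zeta.$$
The first inequality makes route $1$ the unique minimizer on $S$. The fees and $\Gamma$ are the same for all these systems, so item 2 follows from Lemma 2. The second inequality and (9) give item 3.

Finally, put $\nu=\frac\zeta4\min\{\frac1{25},(e'v)^2\}$. In every case $r^2\ge\nu/N$, which gives item 1. $\blacksquare$

A *search* is a deterministic, possibly adaptive procedure that knows $A,B,Q,R$, the state $x$ and an exact level $M$. It accesses $f$ only through solves from $x$. It is *$\delta$-correct* if it always stops and returns one of the received trajectories, ending in $\Omega_M$ and costing at most $(1+\delta)J^*(x)$.

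**Theorem 2.** *Let $f_0,x,\nu$ be as in Lemma 4, and let $0<M\le\nu/(K+1)$. On $(f_0,x)$, every $\delta$-correct search makes at least $K$ solves or uses a horizon greater than $\nu J^*(x)/M$.*

*Conversely, one $\delta$-correct search makes exactly $K$ solves on every flat pair, with horizons at most $K+2$. Another makes two solves on every flat pair, with horizons $3$ and $\lceil\lambda_{\max}(P)J^*(x)/M\rceil$.*

*Proof.* Put $N=\lfloor\nu/M\rfloor\ge K+1$. Suppose that the search makes at most $K-1$ solves on $f_0$, all with horizons at most $N$. Choose $S$ as in Lemma 4 to contain those horizons that are at least $3$. On $f_S$, the search receives the same answers and returns the same trajectory. Its cost is $1>(1+\delta)J^*(x)$, a contradiction.

For the first upper bound, sweep $T=3,4,\dots$ until $K$ horizons have hit, and return the cheapest hit. The sweep stops by Lemma 3 and is $\delta$-correct by (7).

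For the second, sweep from $T=3$ to the first hit, of cost $g$. Lemma 3 gives $g\ge J^*(x)$. One further solve at $\lceil\lambda_{\max}(P)g/M\rceil$ then returns an optimal hit. The case $x=0$ is trivial for both searches. $\blacksquare$

Allowing a small probability of error changes the count. A *test* receives the same information as a search, together with a candidate trajectory into $\Omega_M$ of cost $g$. It makes at most $m$ solves, chosen adaptively and at random, with horizons at most $N$. It must accept with probability one when the pair is flat and $g=J^*(x)$. Its *error* is the supremum of its acceptance probability over instances with $g>(1+\delta)J^*(x)$.

**Theorem 3.** *For $N\ge K+1$, $1\le m\le K-1$ and $0<M\le\nu/N$, the least possible error of a test is exactly*
$$\binom{K-1}{m}\Big/\binom{N-2}{m}.\tag{10}$$

*Proof.* Draw $m$ distinct horizons uniformly from $\{3,\dots,N\}$, and accept if all their values are at least $g$. If $g>(1+\delta)J^*(x)$, then by (7) at most $K-1$ horizons have such a value. The error is therefore at most (10).

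For the lower bound, use route $1$ of Lemma 4 as the candidate and draw $S$ uniformly. Fix the random choices of the test. Almost surely, its run on $f_0$ accepts and uses at most $m$ horizons in $\{3,\dots,N\}$. These all belong to $S$ with probability at least (10), and in that event the test also accepts on $f_S$. Averaging shows that some $f_S$ is accepted with probability at least (10). $\blacksquare$

In particular, $N=2K$ gives error at most $2^{-m}$.

### D. Discussion

*Computational efficiency:* Suppose that the regularized costs have relative error at most $\varepsilon$ from horizon $T_0$ onward. By Corollary 2, for $0<\delta<1$, the costs without a terminal term have relative error at most $\varepsilon+\delta$ from horizon $T_0+\lceil\kappa\ln(1/\delta)\rceil$ onward. The saving is thus additive, with a bound independent of the initial state and the nonlinearity. Moreover, by (3), one unregularized solve at horizon $T_k+1$ gives a better lower bound on $J^*$ than all the costs of the sweep together.

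*First hitting time:* Take $k=1$, $T_1=3$ and $a>1$ in Corollary 1. For small $M$, the terminal cost equals $J^*$ on $\Omega_M$, yet the first hit has the fixed error $(a-1)J^*(x)$. This contradicts [1, Lemma 2]. The optimal route reaches the origin later, so the first hit is also not the optimal final time for the terminal cost $\max(\bar J,M)$. This contradicts [1, Lemma 3]. Taking the best of $K$ hits restores a guarantee.

*Monotonicity and convergence:* Theorem 1 permits $H=\emptyset$, $g_1=1$, $g_2=2$ and any $g_\infty\ge2$. Hence $J^T$ need not decrease, contrary to [1, Corollary 2]. In this example, the free final time value in [1, Theorem 2], as stated without a terminal constraint, is at most $1+M$ and does not tend to $J^*$. The formulation in [2] includes that constraint. The convergence $J^T\to J^*$ in [1, Theorem 1] does hold in our setting. The minimizing inputs for $V^T$ are bounded, and a diagonal limit of them costs at most $\lim V^T$. Thus $V^T\uparrow J^*$, and (2) applies.

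*Scope:* The examples are smooth, but we impose neither a uniform derivative bound nor invertibility of the dynamics. Such restrictions may allow better constants. We do not prove sharpness for $n=1$, or within the class of constant input matrices of rank $n$. Theorems 2 and 3 concern procedures that learn about the nonlinearity only by solving (1).

## IV. An Example

Take $n=2$, $A=Q=R=I$ and $B=0.1\,I$ in Class I. The Riccati equation gives $P=\kappa I$ with
$$\kappa=\tfrac12+\sqrt{100.25}\approx10.51.$$
For $\delta=0.01$, formula (8) gives $K=47$.

Among systems with this linearization, the first hit can cost more than ten times the optimum. There is also a system for which $46$ consecutive horizons return the same cost and end exactly at the origin, although that cost is more than $1\%$ above optimal. The best of any $47$ horizons is always less than $1\%$ above the optimum. A candidate more than $1\%$ above optimal passes the test of Theorem 3, with ten random horizons from $\{3,\dots,94\}$, with probability below $10^{-3}$.

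## V. Conclusion

For the two classes considered, the possible costs of a sweep over horizons $T\ge3$ are governed by one constant computed from the linearization and the weights. Their exponential moving average is the best lower bound on the infinite horizon cost that these values support. The same constant fixes the worst-case loss of the first hit, the number of hits that certifies a given accuracy, and the horizon that the terminal cost can save. The corresponding sharp constants under derivative bounds, and for fully actuated systems with a constant input matrix, remain open.
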